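# Two Sharp Thresholds for Converting von Mises–Fisher Noise into Spherical Brownian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical diffusion language models can corrupt token embeddings with the heat kernel (Heat) or with a von Mises–Fisher (vMF) kernel. Miele and Bogunovic showed that, at the critical noise scale in dimension $d$, moment matching brings the two within $O((\log d/d)^2)$ in KL. We ask how far this can be improved by multiplying the vMF concentration by a gain $g$ and then applying any randomized map that does not see the clean embedding. Let $e^{-r}$ be the mean cosine of Heat, with $r\to\infty$ and $r=o(d)$, and measure error in the worst case over embeddings. We prove two sharp thresholds: the best error becomes **exponentially small in $d$ at $g\sim\sqrt{2r}$**, and **exactly zero at $g\sim 2er$**. At the critical scale these gains are $\sqrt{\log d}$ and $e\log d$. At that scale we also find the optimal error below the first threshold. If $g^2/\log d\to\theta<1$ and the concentration is at least the matched one, the best KL is asymptotically $(1-\theta)^2$ times the moment-matched value. Thus no bounded gain improves even the leading constant. The reverse conversion is never exact, but at the critical scale a gain of $1+o(1)$ makes its total-variation error superpolynomially small.

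## 1 Introduction

A continuous diffusion language model is trained on one corruption kernel, and states drawn from another kernel lie outside its training distribution. Without retraining, there are two natural remedies. One can change the noise level at which the states are drawn, or process them before they reach the network.

Miele and Bogunovic (2026), henceforth MB, study this mismatch on the unit sphere. They prove that moment-matched vMF approaches Heat at the critical noise scale. In their experiments, relabelling the noise level removes most of the cost of exchanging the two. Their theorem concerns one concentration and unprocessed states. It leaves open whether the remaining discrepancy is intrinsic, or whether a slightly cleaner vMF state could be re-noised into a much better Heat state.

We answer this question for arbitrary **adapters**, meaning randomized maps of the noisy state that do not see the clean embedding. An exact adapter lets a Heat-trained denoiser read vMF states with no distribution shift, for every codebook, data distribution and sequence length. Its price is the *gain*: the factor by which the vMF signal must exceed the Heat signal.

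**Results.** The price is unbounded, and approximate and exact conversion have different prices. Table 1 summarizes the critical scale. Both thresholds extend to all noise radii with $r\to\infty$ and $r=o(d)$.

*Table 1: Best KL error for converting vMF into Heat at mean cosine $m/\sqrt d$. Here $m$ and $\varepsilon$ are fixed, $d\to\infty$, and the concentration is at least the moment-matched one.*

| Gain $g$ | Best error over all adapters |
|---|---|
| $g^2/\log d\to\theta<1$ | $(1+o(1))(1-\theta)^2\,\frac{m^4}{4}\left(\frac{\log d}{d}\right)^2$ |
| $(1+\varepsilon)\sqrt{\log d}\le g\le(1-\varepsilon)\,e\log d$ | positive, and at most $e^{-\Omega(d)}$ |
| $g\ge(1+\varepsilon)\,e\log d$ | $0$ |

**Contributions.** **(1)** We locate both thresholds, including their constants (Section 3.1). **(2)** At the critical scale we compute the optimal error below the first threshold, and we show that approximate conversion is much cheaper in the reverse direction (Sections 3.2 and 3.3). **(3)** We extend the critical-scale lower bound to adapters that act on whole sequences, and to tokenwise adapters that know a random codebook of sufficiently large polynomial size (Section 4).

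## 2 Background

**Notation.** Let $d\ge3$ and $\nu=(d-2)/2$. Densities on $\mathbb S^{d-1}$ are taken relative to the uniform probability measure. A clean embedding is $\mathbf e$, and $e$ is Euler's number. For a noise radius $r$, put
$$\rho=e^{-r},\qquad t=\frac{2r}{d-1},\qquad \ell=d\,t .$$
We write $N$ for a standard normal variable and $\varphi$ for its density.

### 2.1 Isotropic kernels

An isotropic kernel $K$ draws a cosine $c$ from a fixed law and returns a uniform point at that cosine from its input. Let $P_n$ be the Gegenbauer polynomials normalized by $P_n(1)=1$. They satisfy $|P_n|\le1$ on $[-1,1]$, $P_1(c)=c$ and $P_2(c)=(dc^2-1)/(d-1)$.

The coefficients $\lambda_n(K)=\mathbb E P_n(c)$ determine $K$, and they multiply under composition, written $K*A$. The density is $\sum_n h_n\lambda_n(K)P_n(c)$ whenever $\sum_n h_n|\lambda_n(K)|<\infty$. The multiplicities obey $h_n\le\binom{n+d-1}{n}$, so
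$$h_n\le\big(e(1+d/n)\big)^n,\qquad \sum_n h_nx^n\le(1-x)^{-d}\quad(0\le x<1).\tag{1}$$

We use three families.

- **Heat** $H_r$ has coefficients $\rho^ne^{-tn(n-1)/2}$.
- **vMF** $V_\kappa$ has density $e^{\kappa c}/\Psi_d(\kappa)$ and coefficients $v_n(\kappa)=I_{\nu+n}(\kappa)/I_\nu(\kappa)$.
- **Poisson** $\Pi_q$ has density $\Pi(q,c)=(1-q^2)(1-2qc+q^2)^{-d/2}$ and coefficients $q^n$.

The ratios $R_n=v_{n+1}/v_n$ decrease in $n$ (Amos, 1974), and $(\log\Psi_d)'=R_0$. The Bessel recurrence gives
$$R_n=\frac{\kappa}{d+2n+\kappa R_{n+1}},\qquad \frac{\kappa}{d+2n+\kappa^2/d}\le R_n\le\frac{\kappa}{d+2n}.\tag{2}$$

### 2.2 Adapters and gain

An adapter is any Markov kernel $A$ on the sphere. The best conversion errors are
$$\delta(K\to K')=\inf_A\sup_{\mathbf e}\mathrm{TV}\big(K'(\cdot\mid\mathbf e),(K*A)(\cdot\mid\mathbf e)\big),$$
$$\delta_{\rm KL}(K\to K')=\inf_A\sup_{\mathbf e}D_{\rm KL}\big(K'(\cdot\mid\mathbf e)\,\|\,(K*A)(\cdot\mid\mathbf e)\big).$$
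The first is the deficiency of Le Cam (1964).

For the conversion $V_\kappa\to H_r$, define the gain $g$ by $\kappa=gd\rho$. The moment-matched concentration $\kappa^\star$ solves $v_1(\kappa^\star)=\rho$. By (2), $d\rho\le\kappa^\star\le d\rho/(1-\rho^2)$, so moment matching has gain $1+O(\rho^2)$ as $\rho\to0$.

### 2.3 The critical scale

The critical scale is $r=(\log d+\xi)/2$ for fixed $\xi$. There $\rho=m/\sqrt d$ with $m=e^{-\xi/2}$, and $t\sim\log d/d$.

Put $U=\sqrt d\,c$, and let $\Lambda$ be the log-density ratio of $H_r$ to $V_{\kappa^\star}$. Proposition 1 of MB and the likelihood expansion in its proof give
$$\mathbb E_H\Lambda=\frac{m^4t^2}{4}(1+o(1)),\qquad \Big\|\Lambda-\frac{m^2t}{2}\big(1-(U-m)^2\big)\Big\|_{L^2(H)}=o(t).\tag{3}$$

## 3 Converting between Heat and vMF

This section states the conversion results and explains where their constants come from. Complete proofs are in Appendices B–E.

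### 3.1 Two thresholds

**Proposition 1 (Approximate and exact conversion).** *Fix $\varepsilon\in(0,1)$. Let $r=r(d)$ satisfy $r\to\infty$ and $r/d\to0$. There is $c_0=c_0(\varepsilon)>0$ such that, for all large $d$, the conversion $V_\kappa\to H_r$ with $\kappa=gd\rho$ satisfies the following.*

- *(a) If $g\le(1-\varepsilon)\sqrt{2r}$, then $\delta\ge\varepsilon\rho^2t/6=e^{-o(d)}$.*
- *(b) If $g\ge(1+\varepsilon)\sqrt{2r}$, then $\delta$ and $\delta_{\rm KL}$ are at most $e^{-c_0d}$.*
- *(c) If $g\le(1-\varepsilon)\,2er$, then $\delta>0$.*
- *(d) If $g\ge(1+\varepsilon)\,2er$, then some adapter converts $V_\kappa$ into $H_r$ exactly.*

The first threshold comes from the ratio $\lambda_2/\lambda_1^2$. It is about $1-2r/d$ for Heat and at least $1-2/d$ for vMF. An adapter with mean cosine $1/g$ can lower it by only about $g^2/d$. Once this one obstruction is cleared, a number of coefficients of order $1/t$ can be matched simultaneously.

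The second threshold comes from the far tail. An exact isotropic adapter must have coefficients $\lambda_n(H_r)/v_n(\kappa)$, and the question is whether the function with these coefficients is nonnegative. It behaves like the solution of $F'(x)=F(e^{-t}x)$ at $x=dc/g$. That solution first changes sign near $x=-1/(et)$, which falls outside the range $c\in[-1,1]$ when $g>e\ell\sim2er$.

### 3.2 The optimal error at the critical scale

**Proposition 2 (Sharp constants).** *At the critical scale, let $\kappa\ge\kappa^\star$ and suppose that $g^2/\log d\to\theta\in[0,1]$. Then*
$$\delta_{\rm KL}(V_\kappa\to H_r)=\frac{m^4t^2}{4}\big((1-\theta)^2+o(1)\big),\qquad \delta(V_\kappa\to H_r)=\varphi(1)\,m^2t\,\big(1-\theta+o(1)\big).$$

Both errors are nonincreasing in $\kappa$ by Lemma 1, so concentrations below $\kappa^\star$ do no better. At $\theta=0$ the KL equals the value in (3). Moment matching with no processing is therefore asymptotically optimal among all adapters and all gains $o(\sqrt{\log d})$.

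### 3.3 The reverse direction

**Proposition 3 (Heat to vMF).** *For all $r,\kappa>0$, we have $\delta(H_r\to V_\kappa)>0$. If $e^{-r}=g\kappa/d$ with $g>1$, then*
$$\delta(H_r\to V_\kappa)\le\exp\!\Big(-\frac{(d-1)(\log g)^2}{4r}\Big).$$

The upper bound is a short consequence of the mixture theorem of Hartman and Watson (1974). At the critical scale, $g=1+d^{-1/3}$ already makes the error smaller than every inverse polynomial in $d$.

> **Takeaway.** At the critical scale, Heat can imitate vMF to superpolynomial accuracy with a vanishing relative loss of signal. For vMF to imitate Heat that well, it must give up a factor $\sqrt{\log d}$ in mean cosine.

## 4 Do stronger adapters remove the lower bound?

The adapters above process one position and must work for every embedding. We relax these two restrictions separately.

### 4.1 Whole sequences

Let $\delta_L$ be the best total-variation error for converting $V_\kappa^{\otimes L}$ into $H_r^{\otimes L}$, in the worst case over $L$ clean embeddings. The adapter may be any Markov kernel on $(\mathbb S^{d-1})^L$.

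**Proposition 4 (Length threshold).** *Under the assumptions of Proposition 2 with $\theta<1$, we have $\delta_L\to0$ if $L=o((d/\log d)^2)$, and $\delta_L\to1$ if $L/(d/\log d)^2\to\infty$.*

Above the first threshold, Proposition 1(b) gives $\delta_L\le Le^{-c_0d}$. The convertible length thus jumps from nearly quadratic to exponential in $d$.

### 4.2 Known codebooks

**Proposition 5 (Codebook-aware adapters).** *Under the assumptions of Proposition 2, fix $\varepsilon>0$ and draw $|\mathcal V|\ge d^{\,3+m^2\theta+\varepsilon}$ independent uniform codewords. With probability tending to one, every single-position adapter $A$, even one chosen after seeing the codebook, satisfies*
$$\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\mathrm{TV}\big(H_r(\cdot\mid\mathbf e_v),(V_\kappa*A)(\cdot\mid\mathbf e_v)\big)\ge\big(\varphi(1)m^2(1-\theta)-\varepsilon\big)t .$$

> **Takeaway.** At the critical scale and below the first threshold, the discrepancy survives joint processing of positions. It also survives knowledge of a sufficiently large random codebook.

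## 5 Related Work

The resemblance between Brownian and vMF laws goes back to Roberts and Ursell (1960). Hartman and Watson (1974) proved that vMF is a mixture of heat kernels. Kent (1978) and Pitman and Yor (1981) developed its connection with exit distributions of drifted Brownian motion. The closest result to ours is the high-dimensional estimate (3) of MB. We also borrow their complex-Gaussian representation of Heat through the Poisson kernel. We know of no earlier threshold, or lower bound over all adapters, for converting vMF into Heat.

Exact and approximate comparison of experiments are due to Blackwell (1953) and Le Cam (1964), and the reduction to invariant adapters is classical (Torgersen, 1972). Lou, Bresler and Pananjady (2024) build approximate reductions between other families from signed kernels. Our construction also starts from a signed kernel, which we repair by moment matching, a standard device for mixtures (Wu and Yang, 2020). The equation $F'(x)=F(e^{-t}x)$ was studied by Morris, Feldstein and Bowen (1972). The constant $1/e$ is the classical oscillation threshold for delay equations (Győri and Ladas, 1991).

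Chen and Wang (2026) separate corruption processes for language models by their number of sampling steps. We compare the corrupted states themselves.

## 6 Conclusion

We determined how far a change of concentration and arbitrary re-noising can improve the heat–vMF approximation. (i) At the critical scale, gains $o(\sqrt{\log d})$ give no improvement to leading order. (ii) For $r\to\infty$ with $r=o(d)$, the error becomes exponentially small at gain $\sqrt{2r}$. (iii) In the same range, it vanishes at gain $2er$. (iv) Heat is the cheaper source for approximate conversion at the critical scale, although only vMF can be converted into the other family exactly.

## Appendix A. Limitations

The thresholds are asymptotic and do not cover fixed $r$. At the critical scale their large parameter is only $\log d$, so finite-dimensional corrections may be substantial. Between the thresholds we prove that the error is positive and exponentially small, but we do not determine its exact order.

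Proposition 5 does not cover small or structured codebooks. All lower bounds concern distributions of noisy states, and a particular trained network may be insensitive to the discrepancy.

## Appendix B. Isotropic adapters and elementary bounds

### B.1 Two classical reductions

**Lemma 1.** *(i) For isotropic $K,K'$, the infima defining $\delta$ and $\delta_{\rm KL}$ may be restricted to isotropic adapters. If $\delta=0$, an isotropic adapter is exact.*

*(ii) If $\kappa'\le\kappa$, then $V_\kappa$ can be converted exactly into $V_{\kappa'}$. Hence both errors for $V_\kappa\to H_r$ are nonincreasing in $\kappa$.*

*Proof.* (i) Conjugate an adapter by a uniformly random orthogonal matrix. The result is isotropic, and convexity shows that neither worst-case error increases. If $\delta=0$, take a weak limit of the cosine laws along a minimizing sequence. The limit satisfies $\lambda_n(K)\lambda_n(A)=\lambda_n(K')$ for all $n$.

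(ii) We recall the exit-distribution argument (see Pitman and Yor, 1981). Let $Y$ be Brownian motion in $\mathbb R^d$ from the origin with drift $\mathbf e$, and let $T_\kappa$ be its hitting time of radius $\kappa$. Up to that time its law has density $\exp(\langle\mathbf e,Y_{T_\kappa}\rangle-T_\kappa/2)$ relative to driftless motion.

Without drift, the exit point is uniform and independent of $T_\kappa$. With drift, therefore, $Y_{T_\kappa}/\kappa\sim V_\kappa(\cdot\mid\mathbf e)$. The density involves $\mathbf e$ only through the exit point. So the conditional law of $Y_{T_{\kappa'}}/\kappa'$ given that point does not depend on $\mathbf e$, and it is the required adapter. ∎

### B.2 Proof of Proposition 1(a)

Let an isotropic adapter $A$ give output $Q$ with total-variation error $\eta$. Jensen's inequality gives $\lambda_2(A)\ge\lambda_1(A)^2-1/(d-1)$. By (2) and $R_2\le R_1$,
$$\frac{v_2}{v_1^2}=\frac{d+\kappa R_1}{d+2+\kappa R_2}\ge\frac d{d+2},\qquad v_2\le g^2\rho^2 .$$
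Therefore
$$\lambda_2(Q)\ge\frac d{d+2}\lambda_1(Q)^2-\frac{g^2\rho^2}{d-1}.$$
Each coefficient of $Q$ is within $2\eta$ of that of Heat. Thus $\lambda_2(Q)\le\rho^2e^{-t}+2\eta$ and $\lambda_1(Q)^2\ge\rho^2-4\eta$, which gives
$$6\eta\ge\rho^2\Big(1-e^{-t}-\frac{g^2+2}{d-1}\Big).$$
Under the assumptions of (a), the bracket is at least $t(2\varepsilon-\varepsilon^2-o(1))\ge\varepsilon t$. ∎

### B.3 Proof of Proposition 3

For fixed $d,r,\kappa$, (2) gives $v_n\ge e^{-O(n\log n)}$. Hence $v_n/\lambda_n(H_r)\to\infty$. An adapter has coefficients bounded by one, so Lemma 1(i) gives $\delta>0$.

Hartman and Watson (1974) show that there is a random radius $\mathsf r>0$, whose law depends only on $d$ and $\kappa$, with $V_\kappa=\mathbb E H_{\mathsf r}$. Draw $\mathsf r$ and add Heat noise of radius $(\mathsf r-r)_+$. The error is at most $\Pr(\mathsf r<r)$. Heat coefficients decrease with the radius, so for each $n\ge1$,
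$$\Pr(\mathsf r<r)\le\frac{v_n}{\lambda_n(H_r)}\le g^{-n}e^{tn(n-1)/2}.$$
Put $x=(\log g)/t$ and $n=\lceil x\rceil$. The logarithm of the right side is $\frac t2((n-x)^2-n-x^2)\le-tx^2/2$. ∎

## Appendix C. Constructing the adapters

Both constructions pass through the Poisson kernel. By Lemma 1(ii), we may take $g=(1+\varepsilon)\sqrt{2r}$ in part (b) and $g=(1+\varepsilon)2er$ in part (d). Set
$$\eta=\frac\varepsilon2,\qquad q=\frac{\kappa}{(1+\eta)d},\qquad b=\frac\rho q=\frac{1+\eta}{g}.$$
In both cases $q,b,t\to0$ and $\ell\to\infty$. In particular $1/t=o(d)$. Constants may depend on $\varepsilon$, and $d$ is large.

### C.1 From vMF to Poisson

**Lemma 2.** *There are $c_1>0$, $p\le e^{-c_1d}$ and an isotropic adapter $B$ with $\mathrm{TV}(V_\kappa*B,\Pi_q)\le p$ and*
$$\frac{q^n}{v_n(\kappa)}=(1-p)\lambda_n(B)+s_n .$$
*Here $0\le s_n\le2^ne^{n(n-1)/(2d)}$ for all $n$, and $s_n\le e^{-c_1d}$ for $n\le c_1d$.*

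*Proof.* Let $S$ be a chi-square variable with $d$ degrees of freedom, divided by $d$. Its moment generating function gives
$$\Pi(q,c)=(1-q^2)\,\mathbb E\,e^{dqSc-dq^2S/2}.$$
Thus $\Pi_q=\int V_{dqS}\,\mathrm d\pi$. The probability measure $\pi$ has density $(1-q^2)e^{-dq^2S/2}\Psi_d(dqS)\le e^{dqS}$ relative to the law of $S$. For small $s,c_1>0$,
$$\int_{S>1+\eta}e^{c_1dS}\,\mathrm d\pi\le e^{-sd(1+\eta)}\big(1-2(s+c_1+q)\big)^{-d/2}.$$
Choose $s$ with $s(1+\eta)>-\frac12\log(1-2s)$, and then $c_1$ small enough that the right side is at most $e^{-c_1d}$.

Let $p=\pi(S>1+\eta)$. The adapter $B$ draws $S$ from $\pi$ conditioned on $S\le1+\eta$, and converts $V_\kappa$ into $V_{dqS}$ by Lemma 1(ii). This gives the total-variation bound and the stated identity, with
$$s_n=\int_{S>1+\eta}\frac{v_n(dqS)}{v_n(\kappa)}\,\mathrm d\pi .$$
By (2), the integrand is at most $(2S)^n\le e^{nS}$, which proves the bound for $n\le c_1d$. Also by (2),
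$$s_n\le \frac{q^n}{v_n(\kappa)}\le\prod_{j<n}\Big(2+\frac{2j}d\Big)\le2^ne^{n(n-1)/(2d)}.\qquad∎$$

### C.2 A signed adapter from Poisson to Heat

Put $\beta_n=b^ne^{-tn(n-1)/2}$, so that $q^n\beta_n=\lambda_n(H_r)$. Define $D(c)=\sum_nh_n\beta_nP_n(c)$.

With $\tilde b=be^{t/2}$, we have $\beta_n=\mathbb E(\tilde be^{i\sqrt tN})^n$. Summing the Poisson series, as MB do for Heat, gives
$$D(c)=\frac1{\sqrt{2\pi t}}\int_{\mathbb R}(1-\tilde b^2e^{2i\zeta})\,e^{\Phi(\zeta)/t}\,\mathrm d\zeta,\tag{4}$$
where
$$\Phi(\zeta)=-\frac{\zeta^2}2+\Theta(\zeta),\qquad \Theta(\zeta)=-\frac\ell2\log\big(1-2\tilde bce^{i\zeta}+\tilde b^2e^{2i\zeta}\big).$$

For real $X,Y$, let $\Theta_0(\zeta)=Xe^{i\zeta}-\frac Y2e^{2i\zeta}$ and $\Phi_0(\zeta)=-\zeta^2/2+\Theta_0(\zeta)$. Call $y\in[-1,1]$ *dominant* if $\Phi_0'(iy)=0$ and, for some $c_2>0$,
$$\operatorname{Re}\Phi_0(iy+u)\le\Phi_0(iy)-c_2u^2\qquad\text{for all }u\in\mathbb R.$$

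**Lemma 3.** *Suppose that $c=c(d)$ satisfies $\ell bc\to X$, that $\ell b^2\to Y$, and that $y$ is dominant. Then $D(c)>0$ for large $d$, and $t\log D(c)\to\Phi_0(iy)$.*

*Proof.* On the strip $|\operatorname{Im}\zeta|\le3$, the argument of the logarithm is $1+O(1/\ell)$. Hence $\Theta\to\Theta_0$ uniformly there, and every derivative converges uniformly on $|\operatorname{Im}\zeta|\le2$.

The real function $s\mapsto\Phi_0(is)$ has a critical point at $y$ with second derivative at least $2c_2$. So $s\mapsto\Phi(is)$ has a critical point $y_d\to y$. The function
$$u\mapsto\operatorname{Re}\big[\Theta(iy_d+u)-\Theta_0(iy+u)\big]$$
is even, and its second derivative tends to zero uniformly. It follows that
$$\operatorname{Re}\Phi(iy_d+u)\le\Phi(iy_d)-c_2u^2/2\qquad\text{for all }u\in\mathbb R.$$

Move the contour in (4) to $\operatorname{Im}\zeta=y_d$ and substitute $u=\sqrt t\,v$. The third derivative of $\Phi$ is bounded on this line. Dominated convergence gives
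$$D(c)=e^{\Phi(iy_d)/t}\big(|\Phi_0''(iy)|^{-1/2}+o(1)\big).$$
Since $D(c)$ and $\Phi(iy_d)$ are real, the claim follows. ∎

### C.3 Proof of Proposition 1(d)

Here $\ell b^2\to0$ and $\ell b\to X_1=(1+\eta)/((1+\varepsilon)e)<1/e$. For $Y=0$ and $|X|\le X_1$, the saddle equation is $ye^y=X$. It has a solution $y\in(-1,1)$, which is dominant because
$$\operatorname{Re}\Phi_0(iy+u)-\Phi_0(iy)=-\frac{u^2}2+y(\cos u-1)\le-\frac{1-|y|}2u^2 .$$
Apply Lemma 3 along convergent subsequences of the minimizers of $D$. This gives
$$\min_{[-1,1]}D\ge e^{-C/t}=e^{-o(d)}.$$

Now consider the function
$$A(c)=\sum_nh_n\frac{\lambda_n(H_r)}{v_n(\kappa)}P_n(c)=(1-p)(B*D)(c)+\sum_nh_n\beta_ns_nP_n(c).$$
Since $B*D$ is an average of values of $D$, the first term is at least $e^{-o(d)}$.

In the last sum, the terms with $n\le c_1d$ total at most $e^{-c_1d}(1-b)^{-d}$ in absolute value. For $n>c_1d$, we use (1) and $t\ge1/d$ to get
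$$h_n\beta_ns_n\le\big(2e(1+1/c_1)b\big)^n\le2^{-n}.$$
The last sum is therefore $e^{-\Omega(d)}$ uniformly in $c$, and $A>0$. Its zeroth coefficient is one, so $A$ is the density of an isotropic adapter. Comparing coefficients gives $V_\kappa*A=H_r$. ∎

### C.4 Proof of Proposition 1(b)

Here $\ell b^2\to Y=((1+\eta)/(1+\varepsilon))^2<1$. Write $c=b\gamma$. Under the signed kernel $D$, the variable $\gamma$ has Lebesgue density
$$f(\gamma)=b\,C_d\,(1-b^2\gamma^2)^{(d-3)/2}D(b\gamma)\qquad(|b\gamma|\le1),$$
where $C_d\asymp\sqrt d$ and hence $bC_d\asymp t^{-1/2}$. We show that $f$ is positive near $1$ and small elsewhere, and then repair it.

**Positivity near $\gamma=1$.** We have $X=\gamma Y$. At $\gamma=1$, the point $y=0$ is a saddle, and
$$\operatorname{Re}\Phi_0(u)-\Phi_0(0)=-\frac{u^2}2+Y\cos u\,(1-\cos u)\le-\frac{1-Y}2u^2 .$$
The implicit function theorem gives a continuous branch of saddles $y(\gamma)$ near $\gamma=1$. The evenness argument of Lemma 3 shows that they remain dominant on some interval $I_0=[1-\eta_0,1+\eta_0]$.

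By Lemma 3 and compactness, $f>0$ on $I_0$, and uniformly there
$$t\log f(\gamma)\to\Phi_0(iy(\gamma))-Y\gamma^2/2 .\tag{5}$$
This limit is continuous and equals zero at $\gamma=1$.

**Tails.** For real $\zeta$, the argument of the logarithm in $\Theta$ has modulus at least its real part $1-x$, where $x=2\tilde bc\cos\zeta-\tilde b^2\cos2\zeta$. Using $-\log(1-x)\le x+x^2$, we obtain
$$\operatorname{Re}\Phi(\zeta)+\frac{t(d-3)}2\log(1-c^2)\le-\frac{\zeta^2}2+\frac Y2\sin^2\zeta-\frac Y2(\gamma-\cos\zeta)^2+o(1)(1+\gamma^2),$$
uniformly in $\zeta$ and $\gamma$.

We have $Y<1$ and $|\gamma-1|\le|\gamma-\cos\zeta|+|\zeta|$. So the first three terms on the right sum to at most $-2c_3(\zeta^2+(\gamma-1)^2)$, for some $c_3>0$. Integrating in (4) gives
$$|f(\gamma)|\le e^{-c_3(\gamma-1)^2/t}\qquad(\gamma\notin I_0).\tag{6}$$

**Moment matching.** By (5), there is an interval $I_1=[1-\eta_1,1+\eta_1]\subset I_0$ on which $f\ge e^{-c_3\eta_0^2/(4t)}$. Its orthonormal Legendre polynomials satisfy
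$$|\mathcal L_j(\gamma)|\le\sqrt{\frac{2j+1}{2\eta_1}}\;\max\Big(1,\frac{2|\gamma-1|}{\eta_1}\Big)^j .$$
Choose $c_4>0$ such that $c_4\log(2x/\eta_1)\le c_3x^2/2$ for all $x\ge\eta_0$. Put $n_0=\lfloor c_4/t\rfloor$ and
$$\tilde f=f\,\mathbf 1_{I_0}+\mathbf 1_{I_1}\sum_{j\le n_0}\mathcal L_j\int_{\mathbb R\setminus I_0}\mathcal L_jf .$$
By (6), the correction is at most $C(n_0+1)^2e^{-c_3\eta_0^2/(2t)}$ in absolute value. This is smaller than $f$ on $I_1$, so $\tilde f\ge0$.

The functions $\tilde f$ and $f$ have equal integrals against all polynomials of degree at most $n_0$. Thus $\tilde f$ defines an isotropic adapter $\tilde D$ with $\lambda_n(\tilde D)=\beta_n$ for $n\le n_0$.

**The error.** For $n>n_0$, (1) gives $h_nq^n\le(C\ell q)^n\le e^{-rn/2}$. Consequently
$$\|\Pi_q*\tilde D-H_r\|_\infty\le2\sum_{n>n_0}h_nq^n\le4e^{-c_4(d-1)/4}.$$
By Lemma 2, the output $Q=V_\kappa*B*\tilde D$ is within $e^{-\Omega(d)}$ of $H_r$ in total variation.

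Finally, the densities satisfy $e^{-2\kappa}\le Q\le e^\kappa$ and $H_r\le(1-\rho)^{-d}$, with $\kappa=o(d)$. Therefore
$$D_{\rm KL}(H_r\|Q)\le\int\frac{(H_r-Q)^2}Q\le e^{o(d)}\,\mathrm{TV}(H_r,Q)\le e^{-\Omega(d)}.\qquad∎$$

## Appendix D. Impossibility of exact conversion

We prove Proposition 1(c). By Lemma 1, it suffices to take $g=(1-\varepsilon)2er$ and rule out an exact isotropic adapter. Suppose that one exists, and let $a$ be its random cosine. Put $x_0=d/g$. Then
$$\kappa/d\to0,\qquad tx_0\to X_0:=\frac1{(1-\varepsilon)e}.$$
We build a function that must be positive on a half-line, and a test function whose integral against it is both zero and positive.

### D.1 A positive generating function

Let $f_n=\binom{n+d-3}{n}\lambda_n(H_r)/v_n$ and $F(z)=\sum_nf_n(-z)^n$. The Gegenbauer generating function gives
$$F(z)=\mathbb E(1+2az+z^2)^{-\nu}>0\qquad(0\le z<1).$$
By (2),
$$(n+1)f_{n+1}=x_0e^{-tn}\omega_nf_n,\qquad \omega_n=\frac{d-2+n}d\cdot\frac{d+2n+\kappa R_{n+1}}d .\tag{7}$$
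For large $d$ we have $\omega_n\le2e^{3n/d}\le2e^{tn/2}$, so
$$0<f_n\le\frac{(2x_0)^n}{n!}e^{-tn(n-1)/4}.\tag{8}$$
Hence $F$ is entire and $|F(z)|\le e^{2x_0|z|}$. Put $G(y)=F(e^y)$, which is positive for $y<0$.

Fix a window $[y_0-\tau,y_0+\tau]\subset(\log(1-\varepsilon),0)$, and write $x=y-y_0$. Since $ny-tn(n-1)/4\le(y+t/4)^2/t$, (8) gives
$$|G(y)|\le\sum_nf_ne^{ny}\le e^{C_0(1+x_+^2)/t}.\tag{9}$$

We also need a lower bound. Let $I$ be the image of $\{|x|\le\tau/4\}$ under $y\mapsto e^y$. Let $\varpi>0$ be the harmonic measure of $I$ at the origin in $\{|z|<2\}\setminus I$. Subharmonicity of $\log|F|$ gives
$$0=\log F(0)\le\varpi\log\max_IF+4x_0 .$$
So $\max_IF\ge e^{-C/t}$. Cauchy's estimate gives $|F'|\le e^{C/t}$ on $I$, so $F$ stays above half its maximum on a subinterval of length $e^{-O(1/t)}$. Therefore
$$\int_{|x|\le\tau/4}G(y)\,\mathrm dy\ge e^{-C_1/t}.\tag{10}$$
The constants $C_0$ and $C_1$ depend only on $\varepsilon$ and the window.

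### D.2 The Bessel ratio as a Laplace transform

**Lemma 4.** *If $\kappa\le d/8$, there is a signed measure $\mu$ on $[0,\infty)$ with*
$$R_{n+1}=\int e^{-nu}\mu(\mathrm du)\quad(n\ge0),\qquad \int e^{ud/4}|\mu|(\mathrm du)\le4\kappa/d .$$

*Proof.* Sequences of this form, with the displayed weighted integral as norm, form a Banach algebra under pointwise multiplication. Shifting the index by one does not increase the norm. The sequence
$$k_n=\frac{\kappa}{d+2n}=\frac\kappa2\int_0^\infty e^{-(n+d/2)u}\,\mathrm du$$
has norm $2\kappa/d$. The map $(s_n)\mapsto(k_n(1-s_ns_{n+1}))$ is therefore a contraction of the ball of radius $4\kappa/d$.

It is also a contraction of the larger ball of that radius in the supremum norm. By (2), its fixed point there is $(R_n)$. The two fixed points coincide, and one shift completes the proof. ∎

### D.3 A test function orthogonal to $G$

Fix $M\ge\max(1,4C_0)$ with $M\tau^2/16>C_0+C_1+1$. Write $\partial$ for differentiation in $y$, and define
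$$w(y)=e^{-Mx^2/t},\qquad w_1(y)=e^{y+t}w(y+t),\qquad w_2=\Big(1-\frac{2+\partial}d\Big)w_1,$$
$$T(y)=-w'(y)+x_0\Big(1-\frac{2\partial}d\Big)w_2(y)+\frac{x_0\kappa}d\int w_2(y+u)\,\mu(\mathrm du).$$
Under the transform $\widehat w(n)=\int e^{ny}w(y)\,\mathrm dy$, the operator $\partial$ becomes multiplication by $-n$. Hence
$$\widehat T(n)=n\widehat w(n)+x_0e^{-tn}\omega_n\widehat w(n+1).$$
By (7),
$$f_n\widehat T(n)=nf_n\widehat w(n)+(n+1)f_{n+1}\widehat w(n+1).$$
The alternating sum of these terms telescopes. Its boundary term tends to zero, by (8) and $\widehat w(n)\le Ce^{tn^2/(4M)}$. Thus
$$\int_{\mathbb R}G(y)T(y)\,\mathrm dy=0.\tag{11}$$
The exchange of sum and integral is justified by (9) and the bounds on $T$ below.

### D.4 The contradiction

For $j\le2$, we have $|w_1^{(j)}(y)|\le C(1+|x|)^jt^{-j}w_1(y)$, where $C$ may now depend on $M$. Recall that $d\,t\to\infty$.

**Inside the window.** Uniformly for $|x|\le\tau$, the second term of $T$ is $x_0w_1(y)(1+o(1))$. For $u\ge0$,
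$$|w_2(y+u)|\le C(1+u)e^{u+2M\tau u/t}w_1(y)\le Ce^{ud/4}w_1(y).$$
By Lemma 4, the third term of $T$ is then $o(x_0w_1(y))$. With $s=2Mx$, this gives
$$\frac{t\,T(y)}{w(y)}=s+X_0e^{y}e^{-s}+o(1)\ge1+\log(X_0e^y)+o(1).$$
The right side is bounded below by a positive constant, because $X_0e^y>1/e$ throughout the closed window. Hence $T\ge w$ there for large $d$. Positivity of $G$ and (10) give
$$\int_{|x|\le\tau}GT\ge e^{-(C_1+M\tau^2/16)/t}.\tag{12}$$

**Outside the window.** For all $y$, each of $|w'|$ and $x_0|w_1^{(j)}|/d^j$, $j\le2$, is at most $Ct^{-1}e^{-Mx^2/(2t)}$. For $x\ge0$ this envelope is decreasing, so
$$|T(y)|\le Ct^{-1}e^{-Mx^2/(2t)}.$$
For $x<0$, split the $\mu$-integral at $u=|x|/2$ to obtain
$$|T(y)|\le Ct^{-1}\big(e^{-Mx^2/(8t)}+e^{-d|x|/8}\big).$$
Combine these bounds with (9), $M\ge4C_0$ and $1/t=o(d)$. For large $d$,
$$\int_{|x|>\tau}|GT|\le e^{(C_0+1-M\tau^2/8)/t}.$$
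By the choice of $M$, this is smaller than the right side of (12). That contradicts (11) and proves Proposition 1(c). ∎

## Appendix E. Estimates at the critical scale

We use the assumptions of Proposition 2. Put
$$\beta=\kappa^2/d^2=(m^2\theta+o(1))t,\qquad \Delta=m^2(1-\theta)t,$$
and write $\mathbb E_\star$ for expectation under $V_{\kappa^\star}$.

### E.1 A test that every adapter fails

Let $Q_a$ be the output when the adapter's cosine is the constant $a$. Every isotropic adapter produces a mixture of these laws. Averaging the vMF density over the points at cosine $a$ from the output shows that $Q_a$ has density
$$e^{\kappa ac}\,\Psi_{d-1}\Big(\kappa\sqrt{(1-a^2)(1-c^2)}\Big)\Big/\Psi_d(\kappa).$$
By (2), $(\log\Psi_{d-1})'(x)=(1+o(1))x/d$ uniformly on $[0,\kappa]$. Under $Q_a$, the Lebesgue density of $U$ is therefore proportional to
$$\exp\Big(\alpha u-\frac{(1+o(1))\beta_a}{2}u^2\Big)\Big(1-\frac{u^2}d\Big)_+^{(d-3)/2},\qquad \alpha=\frac{a\kappa}{\sqrt d},\quad\beta_a=\beta(1-a^2).\tag{13}$$
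The $o(1)$ is uniform in $a$ and $u$.

The last factor in (13) equals $e^{-u^2/2}+O(d^{-1}e^{-u^2/4})$, and $1/d=o(t)$. So, uniformly for bounded $\alpha$, the law (13) is within $o(t)$ in total variation of the normal law with mean $\alpha/(1+\beta_a)$ and variance $1/(1+\beta_a)$.

Taking $a=1$ and $\kappa=\kappa^\star$ shows that $U$ under $V_{\kappa^\star}$ is within $o(t)$ of $m+N$, and has bounded moments of every order. Its moments are bounded under Heat too, by Cauchy–Schwarz and $\|H_r\|_2^2\le(1-\rho^2)^{-d}=O(1)$.

The variable $e^{-\Lambda}-1+\Lambda$ is nonnegative and has Heat expectation $\mathbb E_H\Lambda=O(t^2)$. For bounded $f=f(U)$, it follows that
$$\mathbb E_Hf-\mathbb E_\star f=\mathbb E_H[f\Lambda]+O(\|f\|_\infty t^2).\tag{14}$$
By (3) and Pinsker's inequality, we obtain uniformly over $|f|\le1$
$$\mathbb E_Hf-\mathbb E_\star f=\frac{m^2t}2\,\mathbb E\big[(1-N^2)f(m+N)\big]+o(t).\tag{15}$$

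**Lemma 5.** *Fix a bounded, compactly supported, even function $\psi\ge0$ that is nonincreasing on $[0,\infty)$ and has $\mathbb E\psi(N)>0$. Put $J(\psi)=\mathbb E[(1-N^2)\psi(N)]$. Then*
$$\mathbb E_H\psi(U-m)-\sup_a\mathbb E_{Q_a}\psi(U-m)\ge\frac\Delta2J(\psi)-o(t).$$

*Proof.* Among normal laws with variance at least $1/(1+\beta)$, the expectation of $\psi(U-m)$ is largest for mean $m$ and the smallest variance. For any fixed $M$, uniformly over $|\alpha|\le M$, this gives
$$\mathbb E_{Q_a}\psi(U-m)\le\mathbb E\psi\Big(\frac N{\sqrt{1+\beta}}\Big)+o(t)=\mathbb E\psi(N)+\frac\beta2J(\psi)+o(t).$$

With its other factors held fixed, (13) increases stochastically in $\alpha$. For $|\alpha|>M$, comparison with $\alpha=\pm M$ bounds the expectation by $\frac12\mathbb E\psi(N)$, once $M$ is a large enough constant.

Finally, (15) gives $\mathbb E_H\psi(U-m)=\mathbb E\psi(N)+\frac{m^2t}2J(\psi)+o(t)$. Subtracting proves the lemma. ∎

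### E.2 Proof of Proposition 2

**Lower bounds.** For $\psi=\mathbf 1_{[-1,1]}$ we have $J(\psi)=2\varphi(1)$. Lemmas 1 and 5 give $\delta\ge\varphi(1)\Delta-o(t)$.

For KL, take $\psi(x)=(M^2-x^2)_+$ and $f=\psi(U-m)-\mathbb E_H\psi(U-m)$. For any mixture $Q$ of the laws $Q_a$ and any $0\le s=O(t)$, the variational inequality for KL gives
$$D_{\rm KL}(H_r\|Q)\ge\mathbb E_H\log(1+sf)-\log\mathbb E_Q(1+sf)\ge\frac{s\Delta}2J(\psi)-\frac{s^2}2\operatorname{Var}\psi(N)-o(t^2).$$
Optimizing over $s$ yields $\Delta^2J(\psi)^2/(8\operatorname{Var}\psi(N))-o(t^2)$. As $M\to\infty$, both $J(\psi)$ and $\operatorname{Var}\psi(N)$ tend to $2$. Hence $\delta_{\rm KL}\ge\Delta^2/4-o(t^2)$.

**Upper bounds.** If $\theta=0$, convert $V_\kappa$ exactly into $V_{\kappa^\star}$ and apply (3) and (15).

If $\theta>0$, use the constant cosine $a=(1+\beta)\kappa^\star/\kappa$, which tends to zero. By (13), the density of $Q_a$ relative to $V_{\kappa^\star}$ is $e^W/\mathbb E_\star e^W$, where
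$$\mathbb E_\star W=0,\qquad W=\frac\beta2\big(1-(U-m)^2\big)+o(t)(1+U^2).$$
This $W$ is bounded above by $O(t)$. Taylor expansion gives $\log\mathbb E_\star e^W=\beta^2/4+o(t^2)$. It also gives (15) with $Q_a$ in place of Heat and $\beta$ in place of $m^2t$. Subtracting the two versions of (15),
$$\mathrm{TV}(H_r,Q_a)=\frac\Delta2\,\mathbb E(1-N^2)_++o(t)=\varphi(1)\Delta+o(t).$$

For KL, apply (14) to $W\mathbf 1_{|U|\le d^{1/4}}$, whose supremum norm is $o(1)$. Bounded moments make the omitted part $o(t^2)$ under both laws. Since $\mathbb E(1-N^2)^2=2$, (3) gives $\mathbb E_HW=\beta m^2t/2+o(t^2)$. Therefore
$$D_{\rm KL}(H_r\|Q_a)=\mathbb E_H\Lambda-\mathbb E_HW+\log\mathbb E_\star e^W=\frac{(m^2t-\beta)^2}4+o(t^2).\qquad∎$$

### E.3 Proof of Proposition 4

If $Lt^2\to0$, apply the adapter of Proposition 2 independently at each position. KL is additive, so Pinsker's inequality gives $\delta_L\to0$.

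For the lower bound, average the adapter over independent orthogonal transformations of the $L$ positions. This does not increase its worst-case error. The averaged adapter draws a vector of cosines $(a_1,\dots,a_L)$ independently of its input. Given that vector and the clean embeddings, the outputs are independent with laws $Q_{a_1},\dots,Q_{a_L}$.

Consider the fraction of positions with $|U_j-m|\le1$. By Lemma 5, its conditional mean is below its Heat mean by at least $\varphi(1)\Delta/2$ for large $d$, whatever the cosines are. Hoeffding's inequality, applied under each law with deviation $\varphi(1)\Delta/4$, gives
$$\delta_L\ge1-2\exp\big(-L\varphi(1)^2\Delta^2/8\big).$$
This tends to one when $Lt^2\to\infty$. ∎

### E.4 Proof of Proposition 5

Choose a Lipschitz function $0\le\psi\le1$ as in Lemma 5, with $m^2|J(\psi)-2\varphi(1)|\le\varepsilon$. Let $k(c)=e^{\kappa c}/\Psi_d(\kappa)$, and put
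$$S(\mathbf z,\mathbf z')=\frac1{|\mathcal V|}\sum_vk(\langle\mathbf z,\mathbf e_v\rangle)\,\psi\big(\sqrt d\,\langle\mathbf z',\mathbf e_v\rangle-m\big).$$
For every adapter, the average total-variation error is at least
$$\mathbb E_H\psi(U-m)-\int\sup_{\mathbf z'}S(\mathbf z,\mathbf z')\,\mathrm d\mathbf z ,\tag{16}$$
where the integral is over the uniform measure. By rotational symmetry, the expectation of $S(\mathbf z,\mathbf z')$ over the codebook is $\mathbb E_{Q_a}\psi(U-m)$ with $a=\langle\mathbf z,\mathbf z'\rangle$.

Fix $\mathbf z$, write $k_v=k(\langle\mathbf z,\mathbf e_v\rangle)$, and let $\sigma_v$ be independent random signs. We use symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). The latter says that applying 1-Lipschitz maps that fix zero to the coordinates at most doubles the expected supremum of the absolute Rademacher sum. After separating the constant $\psi(-m)$, we obtain
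$$\mathbb E\sup_{\mathbf z'}|S-\mathbb ES|\le\frac{C_\psi}{|\mathcal V|}\,\mathbb E\Big[\Big|\sum_v\sigma_vk_v\Big|+\sqrt d\,\Big\|\sum_v\sigma_vk_v\mathbf e_v\Big\|\Big]\le2C_\psi\sqrt{\frac{d\,\mathbb Ek_v^2}{|\mathcal V|}}.$$
By (2),
$$\mathbb Ek_v^2=\frac{\Psi_d(2\kappa)}{\Psi_d(\kappa)^2}=e^{(1+o(1))\kappa^2/d}=d^{\,m^2\theta+o(1)}.$$
The expected deviation is thus at most $d^{-1-\varepsilon/2+o(1)}=o(t)$. Integrate over $\mathbf z$ and apply Markov's inequality. With probability tending to one, the integral in (16) is at most $\sup_a\mathbb E_{Q_a}\psi(U-m)+\varepsilon t/4$. Lemma 5 and the choice of $\psi$ then bound (16) below by $(\varphi(1)m^2(1-\theta)-\varepsilon)t$. ∎
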